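\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setT}{\mathbb{T}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{No invariant estimation method is consistent in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When introducing the RKL estimator, Brand left open whether an estimation
method can be both invariant to representation and consistent on general
problems. On discrete problems, Maximum A Posteriori achieves this whenever the
posterior is consistent. We show that with two continuous parameters no method
does. For every invariant method we construct a problem with a compact
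parameter space, a uniform prior, smooth positive likelihoods and a uniformly
consistent posterior, on which the estimates almost surely fail to converge at
every parameter value. At almost every parameter value they also fail to
converge in probability. Within this class of problems, consistency is restored
by having only one parameter, by i.i.d.\ sampling, or by giving up invariance on
either the parameter space or the observation space.
\end{abstract}

\begin{keyword}
consistent estimation \sep invariance \sep RKL \sep Bayes estimation \sep
posterior consistency
\end{keyword}
\end{frontmatter}

\section{Introduction}

In \cite{WB}, Wallace and Boulton required of a point estimator that it be
invariant to representation: renaming the parameter values or the observations
should do no more than rename the estimate. Maximum Likelihood (MLE) has this
property, but is inconsistent on the problem of Neyman and Scott \cite{NS}.
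Dowe et al.\ \cite{Dowe} put forward the combination of invariance and
consistency as an argument for Minimum Message Length (MML) estimation.

Brand \cite{RKL} proposed another invariant method for Neyman-Scott. This is
RKL, the Bayes estimator whose loss is the reverse Kullback-Leibler
divergence.\footnote{The consistency theorem of \cite{RKL}, which we do not use,
needs a condition on the prior. With $J$ samples per group, prior $1/\sigma$
and independent $\mathcal{N}(0,\sigma^2)$ priors on the means, a conjugate
calculation shows that RKL tends to $J\sigma^2/(J+1)$ when all the true means
are zero. The posterior itself is inconsistent there; compare \cite{FSH}.}
He argued that its consistency extends well beyond that problem, and asked
whether changing its logarithmic scale could improve it further without a loss
of invariance. He left aside the question of the ultimate limit of such
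improvements, which is whether one invariant method can be consistent on
general estimation problems.

Posteriors can themselves be inconsistent, and can even wander over the entire
parameter space \cite{Freedman,DF}. The natural form of the question is
therefore whether some invariant method is consistent whenever the posterior
is.

For discrete problems, Brand and Hendrey \cite{BH} showed that Maximum A
Posteriori (MAP) is such a method. Its continuous version is not invariant, and
many invariant substitutes have been offered, among them Strict MML \cite{WB},
the Wallace-Freeman estimator \cite{WF,RiskAverse}, and Bayes estimators for
intrinsic losses \cite{Robert,Jermyn}. Counterexamples are known for MLE
\cite{NS,Ferguson} and for Strict MML and its approximations \cite{MML,BH}.
Each of them exploits the definition of a particular estimator, and leaves open
that a better one exists. We know of no earlier result that excludes all
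invariant methods.

We prove such a result here, using nothing about the method except its
invariance. For every invariant method there is a problem with two angular
parameters, a uniform prior and smooth positive likelihoods, whose posterior is
consistent uniformly in the parameter, and on which each coordinate of the
estimate almost surely visits every arc of the circle infinitely often. This
happens at every value of the parameter. For almost every value, moreover, the
estimates converge in probability along suitable subsequences to any point we
please.

The observations in our problems are dependent, as the frameworks of
\cite{RKL,BH} explicitly allow. We show that no such example can have i.i.d.\
observations or a single parameter, and that both kinds of invariance are
needed.

The proof rests on the fact that an invariant method cannot tell which part of
its data came first. We arrange that several different continuations of a
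problem are all representations of one and the same problem. The method must
commit to one estimator for all of them, and we then choose the continuation in
which that estimator is wrong.

The construction borrows standard tools: Blackwell's comparison of experiments
\cite{Blackwell}, maximal coupling \cite{Thorisson}, and area-preserving maps of
the kind used by Anosov and Katok \cite{AK}. Its combinatorial ingredients are
credited where they appear.

\section{Definitions}

\subsection{Point estimation}

Let $[n]=\{1,\ldots,n\}$ and $\setT=\mathbb{R}/\setZ$. The parameter space is
$\Theta=\setT^2$, with the uniform prior. The distance $d(\theta,\theta')$ is
the larger of the two coordinate distances. In particular, $d\le1$.

\begin{defi}[Smooth problem]
A \emph{smooth problem} with $N$ observations consists of a finite set
$X=X_1\times\cdots\times X_N$ and likelihoods $f(x|\theta)$, positive and
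$C^\infty$ in $\theta$, such that the distribution of $x_1$ determines $\theta$
and has nonsingular Fisher information.
\end{defi}

An example with $N=1$ is given by the eight likelihoods
\begin{equation}\label{Eq:start}
(2\pm\cos2\pi\theta_j)/16,\qquad(2\pm\sin2\pi\theta_j)/16,\qquad j=1,2.
\end{equation}

An \emph{extension} of a problem appends observations without changing the
distribution of the existing ones under any $\theta$. An infinite sequence of
extensions defines a problem over $X_1\times X_2\times\cdots$, which we also
call smooth. We write $\Prob_\theta$ and $\E_\theta$ for probability and
expectation over the observations when the parameter is $\theta$.

An \emph{estimation method} assigns an estimator $\hat\theta_f:X\to\Theta$ to
every smooth problem with finitely many observations. On an infinite problem,
$\hat\theta_N$ is the estimate obtained by applying the method to the problem
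formed by the first $N$ observations.

\subsection{Consistency}

As in \cite{RKL}, a method is \emph{consistent} on a problem if, for every
$\theta$, we have $\hat\theta_N\to\theta$ almost surely under $\Prob_\theta$.
We measure the error of the posterior by
\[
D_N\defeq\int_\Theta d(\theta',\theta)f(\theta'|x_{1:N})\dd\theta',
\]
where $\theta$ is the true parameter.

\begin{defi}[Consistent posterior]
The posterior is \emph{consistent} if $D_N\to0$ almost surely for every
$\theta$. It is \emph{uniformly consistent} if it meets the stronger condition
\[
\lim_{N\to\infty}\ \sup_{\theta\in\Theta}\ \E_\theta\sup_{n\ge N}D_n=0.
\]
\end{defi}

\subsection{Invariance}

Consider two smooth problems, $f$ and $f'$, on the same finite space $X$. A
\emph{change of representation} from $f$ to $f'$ is a pair $(\phi,\chi)$, where
$\phi$ is an area-preserving $C^\infty$ diffeomorphism of $\Theta$, $\chi$ is a
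permutation of $X$, and
\[
f'(\chi x|\phi\theta)=f(x|\theta)\qquad\text{for all }x,\theta.
\]
A problem is \emph{rigid} if its only change of representation to itself is the
identity.

\begin{defi}[Invariance]\label{D:inv}
A method is \emph{invariant} if
$\hat\theta_{f'}(\chi x)=\phi(\hat\theta_f(x))$ for every $x$ and every change
of representation between two rigid problems.
\end{defi}

This asks less than the usual definition, which strengthens our result. The
method may depend on $N$, and it is unrestricted on symmetric problems, where
ties can be unavoidable.

Set-valued methods are covered as well. Suppose that a criterion assigns a
nonempty set of estimators to each problem, and that changes of representation
carry these sets to one another. Choose one problem in each equivalence class
of rigid problems, choose one of its estimators, and transport it to the rest
of the class. Rigidity makes the transport unique, so the result satisfies
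Definition~\ref{D:inv}. In this way MLE, RKL, Wallace-Freeman and Strict MML are
all invariant methods.

A \emph{randomised invariant method} is a family of invariant methods
$\hat\theta^\omega$, indexed by a random \emph{seed} $\omega$, with each
estimate measurable in $\omega$. An ordinary method is the case of a single
seed. We fix a randomised invariant method throughout the next two sections.

\section{Steering an invariant method}\label{S:steer}

We need two operations on a problem. The first appends an observation of our
own design. The second uses the symmetries of that observation to move the
estimates. Both produce leftover outcomes, and on these we control the
posterior by also reporting a precise measurement of $\theta$.

\begin{lemma}\label{L:measure}
Given $\eta>0$ and finitely many positive continuous functions $p$ on $\Theta$,
there are a finite set $W$ and positive smooth functions $\nu(w|\cdot)$,
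$w\in W$, summing to $1$, such that for each $p$ and every $\theta$,
\[
\sum_{w}\nu(w|\theta)\,
\frac{\int d(\theta',\theta)p(\theta')\nu(w|\theta')\dd\theta'}
{\int p(\theta')\nu(w|\theta')\dd\theta'}\le\eta.
\]
\end{lemma}

\begin{proof}
For a smooth partition of unity whose supports are nonempty and of diameter at
most $\eta/2$, the left side is at most $\eta/2$. Replace $\nu$ by
$(1-\tau)\nu+\tau/|W|$. As $\tau\to0$, the resulting change in the left side
tends to zero uniformly in $\theta$.
\end{proof}

\begin{defi}[Device]
A \emph{$\delta$-device} consists of a finite set $Y$, points
$\vartheta_y\in\Theta$, and positive smooth functions $g(y|\cdot)$ with
$\sum_yg(y|\theta)\le1$, such that
\begin{align}
\sum_yg(y|\theta)\,d(\theta,\vartheta_y)&\le\delta
&&\text{for every }\theta,\label{Eq:D1}\\
\int g(y|\theta)\,d(\theta,\vartheta_y)\dd\theta
&\le\delta\int g(y|\theta)\dd\theta&&\text{for every }y.\label{Eq:D2}
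\end{align}
\end{defi}

An accurate device can simulate all past observations with the help of $M$
equally likely random values. It is essential below that $M$ does not depend on
the device.

\begin{lemma}\label{L:embed}
For every smooth problem with $N$ observations and every $\epsilon\in(0,1)$
there are $\delta\in(0,\epsilon/3]$ and an integer $M$ with the following
property. For every $\delta$-device, the problem has an extension by one
observation, whose observation space contains a copy $Z$ of $Y\times[M]$, such
that for all $\theta$,
\[
f(y,l|\theta)=(1-\epsilon)g(y|\theta)/M\quad\text{for }(y,l)\in Z,
\qquad\text{and}\qquad\E_\theta D_{N+1}\le\epsilon.
\]
\end{lemma}

\begin{proof}
Let $L$ be a common Lipschitz constant of the likelihoods. Choose
$\delta\le\epsilon/3$ and $M$ so that
$L\delta+1/M<\epsilon\min_{x,\theta}f(x|\theta)$.

Given the device, choose for each $y$ a map $\pi(y,\cdot):[M]\to X$ that takes
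each value $x$ at most $Mf(x|\vartheta_y)+1$ times. By \eqref{Eq:D1},
\[
\sum_{(y,l):\,\pi(y,l)=x}\frac{g(y|\theta)}{M}
\le f(x|\theta)+L\delta+\frac1M<(1+\epsilon)f(x|\theta).
\]
Hence the functions
\[
p_x(\theta)\defeq f(x|\theta)-(1-\epsilon)
\sum_{(y,l):\,\pi(y,l)=x}\frac{g(y|\theta)}{M}
\]
are positive. Apply Lemma~\ref{L:measure} to them with $\eta=\epsilon/3$.

Split each old outcome $x$ into the outcomes $(y,l)\in\pi^{-1}(x)$, with the
stated likelihoods, and outcomes $(x,w)$ with likelihoods
$p_x(\theta)\nu(w|\theta)$. Split some of the latter further, in constant
proportions, until every $x$ has the same number of parts. This last step
changes no posterior, and the number of the part serves as $x_{N+1}$.

On $(y,l)$ we have $D_{N+1}\le d(\theta,\vartheta_y)+\delta$ by \eqref{Eq:D2}.
So, by \eqref{Eq:D1}, the set $Z$ contributes at most $2\delta$ to
$\E_\theta D_{N+1}$. The other outcomes contribute at most $\epsilon/3$.
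\end{proof}

The next lemma is the only place where invariance is used.

\begin{lemma}\label{L:conceal}
Let $f$ be a smooth problem with $N$ observations, $Z\subseteq X$ and $\eta>0$.
For $j\in[K]$, let $\phi_j$ be an area-preserving diffeomorphism and $\chi_j$ a
permutation of $Z$. Let $a(z|\cdot)$, $z\in Z$, be smooth functions with
\[
0<a(z|u)<f(\chi_jz|\phi_ju)\qquad\text{for all }j\in[K],\ z\in Z,\ u\in\Theta.
\]
Then there are extensions $f_1,\ldots,f_K$ to a common space
$X\times X_{N+1}$, with $0\in X_{N+1}$, such that:
\begin{enumerate}
\item[(a)] $f_j(\chi_jz,0|\phi_ju)\ge e^{-\eta}a(z|u)$ for all $j,z,u$.
\item[(b)] In each $f_j$ and for every $\theta$, the outcomes outside
$Z\times\{0\}$ contribute at most $\eta$ to $\E_\theta D_{N+1}$.
\item[(c)] For every seed there is a map $t:Z\to\Theta$ with
$\hat\theta^\omega_{f_j}(\chi_jz,0)=\phi_j(t(z))$ for all $j,z$.
\end{enumerate}
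\end{lemma}

\begin{proof}
Extend each $\chi_j$ to $X$ by the identity, and extend $a$ to $X$ by a small
positive constant. Then $p_j(x|u)\defeq f(\chi_jx|\phi_ju)-a(x|u)$ is positive,
and $\rho(u)\defeq\sum_xp_j(x|u)$ does not depend on $j$. On the disjoint union
$\Xi=X\sqcup X^K$, define likelihoods
\[
A(x|u)=a(x|u),\qquad
A(x^1,\ldots,x^K|u)=\rho(u)^{1-K}\prod_{j=1}^Kp_j(x^j|u).
\]
Define $\pi_j:\Xi\to X$ by $\pi_j(x)=\chi_jx$ and
$\pi_j(x^1,\ldots,x^K)=\chi_jx^j$. Every fibre of $\pi_j$ has $1+|X|^{K-1}$
elements, and
\begin{equation}\label{Eq:marg}
\sum_{\xi:\,\pi_j(\xi)=x}A(\xi|u)=f(x|\phi_ju).
\end{equation}

Let $L$ be a common Lipschitz constant of the $\phi_j$, and apply
Lemma~\ref{L:measure} to the functions $A(\xi|\cdot)$ with accuracy
$\eta/(2L)$. Append to $\xi$ an element $w\in W$. If $\xi\notin Z$, draw it from
$\nu(\cdot|u)$. If $\xi\in Z$, draw it from a fixed positive distribution that
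is nearly concentrated on one element, $w_0$. Then append a bit, equal to $1$
with a small probability $\beta_{\xi,w}>0$ that does not depend on $u$. Let
$\tilde A$ be the resulting likelihoods on $O=\Xi\times W\times\{0,1\}$.

We make these choices so that, given any $\xi\in Z$, the appended pair is
$(w_0,0)$ with probability at least $e^{-\eta/2}$. We also make the marginal
probabilities $\int\tilde A(o|u)\dd u$, $o\in O$, pairwise distinct. This is
possible because each equality between two of them confines the vector $\beta$
to a hyperplane.

For each $j$, choose a bijection $\psi_j:O\to X\times X_{N+1}$ whose first
component is $\pi_j(\xi)$ and which sends $(z,w_0,0)$ to $(\chi_jz,0)$ for
$z\in Z$. Define
\[
f_j(\psi_jo|\phi_ju)\defeq\tilde A(o|u).
\]
By \eqref{Eq:marg} this is an extension of $f$, and (a) holds by construction.
In (b), the outcomes with $\xi\notin Z$ contribute at most $L\cdot\eta/(2L)$,
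and the remaining ones have probability at most $\eta/2$.

A change of representation from $f_j$ to itself preserves marginal
probabilities, so it fixes every outcome. Because the likelihoods determine the
parameter, it then fixes every parameter value. Thus each $f_j$ is rigid. The
pair $(\phi_k\phi_j^{-1},\psi_k\psi_j^{-1})$ is a change of representation from
$f_j$ to $f_k$. By invariance,
$\phi_j^{-1}(\hat\theta^\omega_{f_j}(\psi_jo))$ does not depend on $j$. Taking
$o=(z,w_0,0)$ gives (c).
\end{proof}

We now iterate this step. Given a device and $Z=Y\times[M]$, write
$g(z|\theta)=g(y|\theta)$ for $z=(y,l)$. An \emph{$\eta$-symmetry} is an
area-preserving diffeomorphism $\phi$, together with a permutation $\chi$ of
$Z$, such that
\[
|\log g(\chi z|\phi\theta)-\log g(z|\theta)|\le\eta
\qquad\text{for all }z,\theta.
\]
A \emph{target} is an open subset $U$ of the space $\Theta^Z$ of maps
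$t:Z\to\Theta$. A set of symmetries \emph{reaches} $U$ if for every $t$ it
contains a pair with $\phi\circ t\circ\chi^{-1}\in U$.

An \emph{$\epsilon$-block} is an extension by finitely many observations for
which $\E_\theta\max_nD_n\le4\epsilon$ for all $\theta$, where $n$ runs over the
new sample sizes. We write $0^s$ for a run of $s$ zeros.

\begin{lemma}\label{L:steer}
In the setting of Lemma~\ref{L:embed}, suppose that a $\delta$-device has a set
of $K$ $\eta$-symmetries that reaches each of $T$ targets, where
\[
S=T\lceil K\log(T/\epsilon)\rceil,\qquad\eta=\epsilon/(4S).
\]
Then there is an $\epsilon$-block of $S+1$ observations such that:
\begin{enumerate}
\item[(a)] $f(z,0^s|\theta)\ge(1-2\epsilon)g(z|\theta)/M$ for all $z\in Z$, all
$\theta$ and $0\le s\le S$.
\item[(b)] Outside a set of seeds of probability at most $\epsilon$, each target
contains one of the maps $z\mapsto\hat\theta^\omega(z,0^s)$, $s\in[S]$.
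\end{enumerate}
If there is only one seed, the same holds with $S=T$.
\end{lemma}

\begin{proof}
The first new observation is that of Lemma~\ref{L:embed}. We add the others one
at a time, maintaining
\begin{equation}\label{Eq:ratio}
e^{-4s\eta}f(z|\theta)\le f(z,0^s|\theta)\le f(z|\theta).
\end{equation}
The upper bound is automatic. If the lower bound holds for $s-1$, then each of
our symmetries satisfies
$f(\chi z,0^{s-1}|\phi u)\ge e^{-(4s-3)\eta}f(z|u)$. We may therefore apply
Lemma~\ref{L:conceal} to the set $Z\times\{0^{s-1}\}$, with
$a(z|u)=e^{-(4s-2)\eta}f(z|u)$. Each of the $K$ extensions satisfies
\[
f_j(\chi_jz,0^s|\phi_ju)\ge e^{-(4s-1)\eta}f(z|u)
\ge e^{-4s\eta}f(\chi_jz|\phi_ju),
\]
so \eqref{Eq:ratio} persists whichever one we choose. Since
$(1-\epsilon)e^{-\epsilon}\ge1-2\epsilon$, this proves (a).

By \eqref{Eq:ratio}, the posterior density given $(z,0^s)$ is at most
$e^\epsilon$ times the posterior density given $z$. The other outcomes are
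covered by Lemma~\ref{L:conceal}(b). Thus
\[
\E_\theta\max_{0\le s\le S}D_{N+1+s}
\le e^\epsilon\,\E_\theta D_{N+1}+S\eta\le4\epsilon.
\]

It remains to choose the extensions. Devote $S/T$ steps to each target $U$. At
each step, Lemma~\ref{L:conceal}(c) says that extension $j$ produces the map
$\phi_j\circ t\circ\chi_j^{-1}$, where $t$ depends on the seed but not on $j$.
For every seed, some $j$ puts this map in $U$. Hence one $j$ does so for at
least a fraction $1/K$ of the seeds that have not yet met $U$, and we choose
that $j$. The seeds that never meet $U$ have probability at most
$(1-1/K)^{S/T}\le\epsilon/T$, which proves (b). With one seed, one step per
target suffices.
\end{proof}

\section{Invariance and inconsistency}\label{S:main}

\begin{thm}\label{T:main}
For every randomised invariant method there is a smooth problem with a
uniformly consistent posterior on which, for almost every seed, both of the
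following hold.
\begin{enumerate}
\item[(i)] For every $\theta\in\Theta$, almost surely under $\Prob_\theta$, each
coordinate of $\hat\theta_N$ visits every open arc of $\setT$ infinitely often.
\item[(ii)] For all $\theta$ in a dense $G_\delta$ set of prior probability $1$,
\begin{equation}\label{Eq:weak}
\limsup_{N\to\infty}\Prob_\theta(\hat\theta_N\in V)=1
\qquad\text{for every nonempty open }V\subseteq\Theta.
\end{equation}
\end{enumerate}
\end{thm}

The problem does not depend on the seed. In particular, a single problem
defeats any countable list of invariant methods, because we can give each of
them a positive probability.

By Lemma~\ref{L:steer}, our task is to find accurate devices whose symmetries
can move the estimates far away. We use one device for each part of the
theorem, beginning with (ii).

\subsection{Failure in probability}

Divide $\Theta$ into a fine grid of equal squares. At the centre of each, place
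a closed Euclidean disc whose radius is a quarter of the side. The following
facts are standard (cf.\ \cite{AK,Boothby}).

\begin{lemma}\label{L:twist}
Every permutation of the discs is realised by an area-preserving diffeomorphism
that is an isometry on each disc. If $\Theta_0$ is the complement of some of the
discs, then any finite subset of $\Theta_0$ can be moved into any nonempty open
subset of $\Theta_0$ by an area-preserving diffeomorphism that is the identity
outside $\Theta_0$.
\end{lemma}

\begin{proof}
A \emph{twist} about a point rotates the circle of radius $r$ about that point
through an angle that depends smoothly on $r$, equals $\pi$ for $r\le r_0$ and
vanishes for $r\ge r_1$. Twists preserve area.

In grid units, two adjacent discs lie within $3/4$ of the midpoint of their
centres, and all other discs are at least $\sqrt5/2-1/4>0.85$ away from it. The
twist with $r_0=0.75$ and $r_1=0.85$ therefore exchanges these two discs alone.
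Such exchanges generate all permutations.

A small twist exchanges any two nearby points. So, in a connected open set, the
group generated by the twists supported in that set has open orbits, and hence
only one orbit. Move the given points one at a time, each within the connected
open set obtained from $\Theta_0$ by deleting the others.
\end{proof}

Our first device labels discs by words, and reports the word with one random
letter erased. A single letter rarely matters to the position of a disc.
However, the method has to guess the missing letter, and we can make every
wrong guess matter.

\begin{lemma}\label{L:discs}
Given a smooth problem, $\epsilon\in(0,1)$ and a nonempty open set $V$, there
are an $\epsilon$-block and an open set $C$ with the following properties. The
set $C$ fills at least $1/1000$ of each cell of a square grid of side at most
$\epsilon$. Outside a set of seeds of probability at most $\epsilon$, every
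$\theta\in C$ has a sample size $n$ in the block with
$\Prob_\theta(\hat\theta_n\in V)\ge1-3\epsilon$.
\end{lemma}

\begin{proof}
Take $\delta$ and $M$ from Lemma~\ref{L:embed}. Divide $\Theta$ into $B$ equal
square cells of side at most $\delta/4$, small enough that one cell, $b_0$, lies
in $V$. Fix an even integer $m\ge4/\delta$ and an integer $k\ge4BmM/\delta$.

\emph{The device.} A \emph{label} is a pair $(b,c)$ of a cell $b$ and a word
$c\in[k]^m$. A word, or a label carrying it, is \emph{marked} if one of its
letters is at most $M$. The fraction of marked words is at most
$mM/k\le1/(4B)$, so there are at most $k^m/4$ marked labels in all.

Subdivide each cell into $16k^m$ squares, each with its disc. Give every label
$(b,c)$ a disc of its own, in cell $b$ if it is unmarked and in cell $b_0$ if it
is marked. Let $\kappa_{b,c}:\Theta\to[0,1]$ be smooth, supported in this disc,
and equal to $1$ on its \emph{core}, the concentric open disc of half the
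radius. We take all these functions to be translates of one rotationally
symmetric function. Let $C$ be the union of the cores of the unmarked labels.
It fills at least $(1/32)(\pi/64)>1/1000$ of each cell.

Let $Y$ consist of the triples $y=(b,i,c_{-i})$, where $c_{-i}$ is a word with
its $i$th letter erased, and put
\[
g_0(y|\theta)=\frac1m\sum_{c_i=1}^k\kappa_{b,c}(\theta).
\]
Let $\vartheta_y$ be the centre of $b_0$ if $c_{-i}$ is marked, and the centre
of $b$ otherwise.

For any $\theta$, at most $m$ of the values $g_0(y|\theta)$ are nonzero, and
each is at most $1/m$. For all but at most one of these $y$, the points
$\theta$ and $\vartheta_y$ share a cell, because at most one erasure can unmark
a word. So $g_0$ satisfies \eqref{Eq:D1} with the bound
$\delta/4+1/m\le\delta/2$. Each $g_0(y|\cdot)$ consists of $k$ equal bumps, all
but at most $M$ of them in the cell of $\vartheta_y$. So $g_0$ satisfies
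\eqref{Eq:D2} with the bound $\delta/4+M/k\le\delta/2$. It follows that
$g=(1-\tau)g_0+\tau/|Y|$ is a $\delta$-device for a small enough
$\tau\in(0,\epsilon]$.

\emph{The symmetries.} Let $\sigma=(\sigma_1,\ldots,\sigma_m)$ be permutations
of $[k]$, one for each position in the word. They act on labels and on $Z$,
leaving $b$, $i$ and $l$ unchanged. Together with any area-preserving
diffeomorphism that maps the disc of each $(b,c)$ isometrically to that of
$(b,\sigma c)$, this action is a $0$-symmetry.

\emph{The targets.} For each unmarked label, let
\[
U_{b,c}=\{t:\ t(b,i,c_{-i},l)\in V\text{ for all }i\in[m],\ l\in[M]\}.
\]
Fix such a label and a map $t$. We use the counting argument familiar from
hat-guessing games \cite{Hats}. For a uniformly random word $c'$, the point
$t_{il}\defeq t(b,i,c'_{-i},l)$ is independent of $c'_i$. It therefore lies in a
disc whose word has $i$th letter $c'_i$ with probability at most $1/k$. Since
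$mM<k$, we can fix a word $c'$ for which this happens for no pair $(i,l)$.

For each $i$, the labelled discs containing $t_{i1},\ldots,t_{iM}$ now have at
most $M$ different $i$th letters, none equal to $c'_i$. As $c_i>M$, we can
choose $\sigma_i$ to send these letters into $[M]$ and to send $c'_i$ to $c_i$.
Realise $\sigma$ by Lemma~\ref{L:twist}. Every $t_{il}$ that lies in a labelled
disc is carried to a marked disc, and so into $V$. The others stay outside the
labelled discs, and the second part of Lemma~\ref{L:twist} moves them into $V$
without disturbing those discs. The resulting $0$-symmetry carries $t$ into
$U_{b,c}$.

The maps that a given symmetry carries into $U_{b,c}$ form an open set, and
$\Theta^Z$ is compact. Hence a finite set of $0$-symmetries reaches all the
targets, and Lemma~\ref{L:steer} applies. If $\theta$ lies in the core of
$(b,c)$, then for every $s\le S$ the $mM$ outcomes $(b,i,c_{-i},l,0^s)$ have
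total probability at least $(1-2\epsilon)(1-\tau)\ge1-3\epsilon$. At the step
where $U_{b,c}$ is met, all of them give estimates in $V$.
\end{proof}

\subsection{Failure at every parameter value}

The first device does nothing when $\theta$ lies between the discs, and it can
move estimates only from unmarked words to marked ones. To leave no exceptions,
we need a function of $m$ letters with two properties at every input. Erasing a
random letter should hardly change it, and yet any one letter should be able to
dictate its value.

We obtain one by playing the Randomized King-of-the-Hill rule of Schvartzman et
al.\ \cite{SWZZ} on a random tournament of the kind used by Erd\H{o}s
\cite{Erdos}. Below, $\bot$ is a blank, and $a^{-i}$ is the word $a$ with its
$i$th letter replaced by $\bot$.

\begin{lemma}\label{L:tournament}
For every $\delta>0$ and nonempty finite $\Gamma\subset[0,1]$ there are an
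integer $m$, a finite set $H$ and a function $\Phi:(H\cup\{\bot\})^m\to[0,1]$
such that:
\begin{enumerate}
\item[(a)] $\frac1m\sum_i|\Phi(a)-\Phi(a^{-i})|\le\delta$ for every $a$.
\item[(b)] For every $\gamma\in\Gamma$ and $H'\subseteq H$ with $|H'|\le m$,
there is an $h\in H$ such that $\Phi(a)=\gamma$ whenever one letter of $a$ is
$h$ and the others lie in $H'\cup\{\bot\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $m$ with $3+\log_2m\le\delta m$. Let $H=\Gamma\times[n]$, and call the
first component of an element its colour. For each pair of distinct elements,
toss a fair coin to decide which beats the other. The probability that, for
some $\gamma$ and $H'$, no element of colour $\gamma$ beats all of $H'$ is at
most
\[
|\Gamma|\,(|H|+1)^m(1-2^{-m})^{n-m}.
\]
This is less than $1$ for large $n$. Fix a tournament in which such an element
always exists.

Given $a$, order its positions uniformly at random, and declare the non-blank
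ones alive. While any position is alive, make the first live one the
\emph{pivot}, and keep alive only those live positions whose letters beat the
pivot's letter. Let $\Phi(a)$ be the expected colour of the last pivot, or $0$
if $a$ is entirely blank. A letter that beats all the others is always the last
pivot, which proves (b).

For a fixed order, blanking a position that is never a pivot does not alter the
result. So the sum in (a) is at most the expected number of pivots. Given the
earlier pivots, the next is uniform among the live positions. Each pair of
positions accounts for at most one win, so on average at most half of them
survive. The probability of more than $r$ pivots is thus at most $m2^{-r}$, and
their expected number is at most
$\sum_{r\ge0}\min(1,m2^{-r})\le3+\log_2m$.
\end{proof}

Next, we transfer this function to the circle.

\begin{lemma}\label{L:circle}
For every $\delta\in(0,1)$ and nonempty finite $\Gamma\subset[0,1]$ there are
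positive integers $p_1,\ldots,p_m$ and smooth functions
$F,F_1,\ldots,F_m:\setT\to[0,1]$ such that, with
$\Delta_i(v)\defeq|F(v)-F_i(p_iv)|$:
\begin{enumerate}
\item[(a)] $\frac1m\sum_i\Delta_i(v)\le\delta$ for every $v$.
\item[(b)] The average of $\Delta_i$ over any coset $v+p_i^{-1}\setZ$ in $\setT$
is at most $\delta$.
\item[(c)] On every such coset, $F$ takes every value in $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $m$, $H$ and $\Phi$ from Lemma~\ref{L:tournament}. Let
$\alpha_h:\setT\to[0,1]$, $h\in H$, be smooth functions with disjoint supports
inside an arc $J$ of length $\delta/2$, with $\alpha_h=1$ on an arc $J_h$. Choose
distinct primes $p_i$ such that each $1/p_i$ is less than the length of every
$J_h$.

For $v\in\setT$, put $v_i=v\prod_{j\ne i}p_j$. Draw the letters of $a$
independently, with $a_i=h$ with probability $\alpha_h(v_i)$ and $a_i=\bot$
otherwise. Let $F(v)=\E\,\Phi(a)$.

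As $v$ runs through a coset of $p_i^{-1}\setZ$, each $v_j$ with $j\ne i$ stays
fixed, while $v_i$ runs through a whole coset of $p_i^{-1}\setZ$. In particular,
$\E\,\Phi(a^{-i})$ has period $1/p_i$ and can be written as $F_i(p_iv)$. Part
(a) follows from Lemma~\ref{L:tournament}(a). Also, $\Delta_i(v)=0$ unless
$v_i\in J$, which holds on at most a fraction $\delta/2+1/p_i\le\delta$ of the
coset. This gives (b).

For (c), each $a_j$ with $j\ne i$ has at most one possible non-blank value,
which is the same throughout the coset. Let $H'$ be the set of these values, and
take $h$ from Lemma~\ref{L:tournament}(b). Some point of the coset has
$v_i\in J_h$, and there $F=\gamma$.
\end{proof}

\begin{lemma}\label{L:shear}
Given a smooth problem, $\epsilon\in(0,1)$, an open arc $I$ and one of the two
coordinates, there is an $\epsilon$-block with the following property. Outside
a set of seeds of probability at most $\epsilon$, for every $\theta$, the
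probability that some estimate in the block has that coordinate in $I$ is at
least $1-2\epsilon$.
\end{lemma}

\begin{proof}
By symmetry, we treat only the second coordinate. Take $\delta$ and $M$ from
Lemma~\ref{L:embed}. Choose a finite $\Gamma$ every translate of which meets $I$
modulo $1$, and apply Lemma~\ref{L:circle} with $\delta/8$.

Let $R\ge8/\delta$ be a multiple of all the $p_i$, so large that every $F_i$
changes by at most $\delta/8$ over a distance $1/R$. Let $\Lambda\subset\setT$
be the set of multiples of $1/R$. Choose a smooth $\kappa\ge0$ on $\setT$,
supported in $[-1/R,1/R]$, with $\sum_{r\in\Lambda}\kappa(v-r)=1$. Then
$\int\kappa=1/R$.

\emph{The device.} For a large integer $q$, use the area-preserving coordinates
\[
u_1=\theta_1,\qquad u_2=\theta_2-F(q\theta_1).
\]
Let $Y=\Lambda^2\times[m]\times\Lambda$, which does not depend on $q$. For
$y=(r_1,r_2,i,r)$, put
\[
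g_0(y|\theta)=\frac1m\kappa(u_1-r_1)\kappa(u_2-r_2)\kappa(p_iqu_1-r),
\qquad\vartheta_y=(r_1,\,r_2+F_i(r)).
\]
These functions sum to $1$, with each value of $i$ receiving weight $1/m$.
Wherever $g_0(y|\theta)>0$,
\[
d(\theta,\vartheta_y)\le\delta/4+\Delta_i(qu_1).
\]
So, by Lemma~\ref{L:circle}(a), $g_0$ satisfies \eqref{Eq:D1} with the bound
$3\delta/8$.

For continuous $\alpha$ and $\beta$ on $\setT$, we have
$\int\alpha(u)\beta(qu)\dd u\to\int\alpha\int\beta$ as $q\to\infty$. Therefore
$\int g_0(y|\theta)\dd\theta\to1/(mR^3)=1/|Y|$, and
\[
\int g_0(y|\theta)\Delta_i(qu_1)\dd\theta\ \longrightarrow\
\frac1{mR^2}\int\kappa(p_iv-r)\Delta_i(v)\dd v\le\frac{\delta}{8|Y|}.
\]
The inequality follows from Lemma~\ref{L:circle}(b), because $\kappa(p_iv-r)$ is
constant on cosets of $p_i^{-1}\setZ$. Hence, for all large $q$, every
$g_0(y|\cdot)$ has integral at least $1/(2|Y|)$ and satisfies \eqref{Eq:D2} with
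the bound $\delta/2$.

Put $\tau=\delta/8$ and $g=(1-\tau)g_0+\tau/|Y|$. This adds at most $\tau$ to
the bound in \eqref{Eq:D1} and at most $2\tau$ to the bound in \eqref{Eq:D2}. So
$g$ is a $\delta$-device for all large $q$, and $\sum_yg(y|\theta)=1$.

\emph{The symmetries.} Let $\zeta\in[0,1)$ be a multiple of one of
$1/p_1,\ldots,1/p_m$. Let $\phi_\zeta$ add $\zeta/q$ to $u_1$ and fix $u_2$, and
let
\[
\chi_\zeta(r_1,r_2,i,r,l)=(r_1,r_2,i,r+p_i\zeta,l).
\]
This permutes $Z$, since $\zeta\in\Lambda$. The pair $(\phi_\zeta,\chi_\zeta)$
changes only the factor $\kappa(u_1-r_1)$ of $g_0$, and changes it by at most
$\max|\kappa'|/q$. As $g\ge\tau/|Y|$, the pair is an $\eta_q$-symmetry with
$\eta_q=|Y|\max|\kappa'|/(\tau q)$.

\emph{The targets.} For each $z\in Z$, let $U_z=\{t:t(z)\in\setT\times I\}$.
Suppose that $z$ has index $i$ and that $t(z)$ has coordinates $(u_1,u_2)$. For
$\zeta=j/p_i$, the permutation $\chi_\zeta$ fixes $z$, and the second
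$\theta$-coordinate of $\phi_\zeta(t(z))$ is
\[
u_2+F(qu_1+j/p_i).
\]
By Lemma~\ref{L:circle}(c), this takes every value in $u_2+\Gamma$ as $j$
varies, and one of these values lies in $I$. Thus the symmetries reach every
$U_z$.

The numbers of symmetries and of targets do not depend on $q$, so neither does
the number $S$ in Lemma~\ref{L:steer}. Choose $q$ so large that
$\eta_q\le\epsilon/(4S)$, and apply that lemma. Under every $\theta$, the
outcome has the form $(z,0^S)$ with probability at least $1-2\epsilon$. When it
does, the estimate lies in $\setT\times I$ at the step where $U_z$ is met.
\end{proof}

\subsection{Assembling the problem}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Start from \eqref{Eq:start} and append blocks, the $j$th with
$\epsilon=2^{-j}$. Use Lemma~\ref{L:shear} infinitely often for each coordinate
and each arc with rational endpoints. Use Lemma~\ref{L:discs} infinitely often
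for each $V$ in a countable base of $\Theta$.

If $N$ belongs to block $j$, then
$\E_\theta\sup_{n\ge N}D_n\le\sum_{i\ge j}4\cdot2^{-i}$ for every $\theta$. So
the posterior is uniformly consistent.

By the Borel-Cantelli lemma, almost every seed is exceptional for only finitely
many blocks. Fix such a seed. For any $\theta$, a second application of
Borel-Cantelli shows that almost surely all but finitely many of the blocks from
Lemma~\ref{L:shear} contain a visit to their arc. This proves (i).

For (ii), fix $V$ in the base, and let $C_1,C_2,\ldots$ be the sets supplied by
its blocks. Their grids become arbitrarily fine, so for each $n$ the open set
$\bigcup_{i\ge n}C_i$ fills at least $1/1000$ of every square. It is therefore
dense, and has full measure by the Lebesgue density theorem. The intersection of
these sets over all $n$ and $V$ is a dense $G_\delta$ set of full measure, and
each of its points satisfies \eqref{Eq:weak}.
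\end{proof}

The blocks in this proof are long, so the posterior converges slowly in $N$.
Assuming a fast rate, however, does not restore consistency.

\begin{thm}\label{T:rate}
For every non-randomised invariant method and every sequence $r_N>0$, there is a
smooth problem with $\sup_\theta\E_\theta D_N\le r_N$ for all $N\ge2$, on which
\eqref{Eq:weak} holds for a dense $G_\delta$ set of $\theta$.
\end{thm}

\begin{proof}
Run through all pairs $(V,V')$ from a countable base, each infinitely often. For
each pair, follow the proof of Lemma~\ref{L:discs} with cells so small that some
cell $b$ lies in $V'$, and keep just one target, $U_{b,c}$. By the last sentence
of Lemma~\ref{L:steer}, the block needs only two observations. The $j$th block
then has sample sizes $2j$ and $2j+1$, and we give it
$\epsilon=\min(2^{-j},r_{2j}/4,r_{2j+1}/4)$.

For each $V$, the cores used from any block onwards form an open set that meets
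every $V'$. The intersection of these countably many dense open sets is as
required.
\end{proof}

\section{Where general consistency is possible}

Theorem~\ref{T:main} uses two invariances, two parameters and observations that
are not i.i.d. A routine argument shows that none of these can be spared.

\begin{thm}\label{T:sharp}
On smooth problems with a consistent posterior, the following Bayes estimators
are consistent, however their ties are broken.
\begin{enumerate}
\item[(a)] The estimator with loss $d$. It is invariant to the representation
of $X$.
\item[(b)] The estimator whose loss is the reverse Kullback-Leibler divergence
between the distributions of $x_1$ alone. It is invariant to the representation
of $\Theta$, and of each $X_n$ separately.
\item[(c)] RKL, if the observations are i.i.d.
\item[(d)] When $\Theta$ is the circle $\setT$, the estimator whose loss is the
smaller of the prior probabilities of the two arcs between its arguments. It is
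invariant to the representation of both $\Theta$ and $X$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $L\ge0$ be a continuous loss that does not depend on $N$ and vanishes exactly
on the diagonal. If $D_N\to0$, uniform continuity shows that the posterior risk
of $\theta'$ tends to $L(\theta,\theta')$ uniformly in $\theta'$. By
compactness, $L(\theta,\cdot)$ is bounded away from zero outside any
neighbourhood of $\theta$, so all minimisers tend to $\theta$. The losses in
(a), (b) and (d) are of this kind, and the loss in (c) is $N$ times that in (b).
The invariance statements are immediate from the definitions of the losses.
\end{proof}

Part (b) locates the source of the difficulty. Consistency is judged on a scale
that stays fixed as $N$ grows. Either the coordinates on $\Theta$ or the
identity of the first observation supplies such a scale, and a fully invariant
method has access to neither.

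It also matters that the seed is held fixed in \eqref{Eq:weak}. A draw from the
posterior is a randomised invariant method, provided that we draw once for each
outcome in each equivalence class of rigid problems. Its expected error,
averaged over the seed, is $\E_\theta D_N$, which tends to zero. Nevertheless,
on the problem that Theorem~\ref{T:main} constructs for it, almost every seed
gives an inconsistent method.

\section{Conclusions and future research}

We have answered in the negative the general question left open in \cite{RKL}.
No invariant estimation method is consistent whenever the posterior is, even if
the posterior converges uniformly at a prescribed rate. The guarantee that
\cite{BH} established for discrete MAP therefore has no invariant counterpart
with two continuous parameters. A different loss or scaling function may enlarge
the class of problems on which RKL succeeds, but it cannot cover all smooth
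problems with a consistent posterior.

Two questions remain. The first is whether the obstruction persists for
observations that are independent but not identically distributed, a case that
neither Theorem~\ref{T:main} nor Theorem~\ref{T:sharp} decides. The second is
whether convergence in probability can be made to fail at every parameter value,
rather than at almost every one.

\begin{thebibliography}{99}

\bibitem{AK} D.~V. Anosov, A.~B. Katok, New examples in smooth ergodic theory.
Ergodic diffeomorphisms, Trans. Moscow Math. Soc. 23 (1970) 1--35.

\bibitem{Blackwell} D.~Blackwell, Equivalent comparisons of experiments, Ann.
Math. Statist. 24 (1953) 265--272.

\bibitem{Boothby} W.~M. Boothby, Transitivity of the automorphisms of certain
geometric structures, Trans. Amer. Math. Soc. 137 (1969) 93--100.

\bibitem{MML} M.~Brand, MML is not consistent for Neyman-Scott,
arXiv:1610.04336.

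\bibitem{RKL} M.~Brand, RKL: a general, invariant Bayes solution for
Neyman-Scott, arXiv:1707.06366.

\bibitem{RiskAverse} M.~Brand, Risk-averse estimation, an axiomatic approach to
inference, and Wallace-Freeman without MML, arXiv:1806.10736.

\bibitem{BH} M.~Brand, T.~Hendrey, A taxonomy of estimator consistency on
discrete estimation problems, arXiv:1909.05582.

\bibitem{Hats} S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg, T.~Leighton, Hat
guessing games, SIAM J. Discrete Math. 22 (2008) 592--605.

\bibitem{DF} P.~Diaconis, D.~Freedman, On the consistency of Bayes estimates,
Ann. Statist. 14 (1986) 1--26.

\bibitem{Dowe} D.~L. Dowe, R.~A. Baxter, J.~J. Oliver, C.~S. Wallace, Point
estimation using the Kullback-Leibler loss function and MML, in: Proc.
PAKDD-98, Springer, 1998, pp.~87--95.

\bibitem{Erdos} P.~Erd\H{o}s, On a problem in graph theory, Math. Gaz. 47 (1963)
220--223.

\bibitem{Ferguson} T.~S. Ferguson, An inconsistent maximum likelihood estimate,
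J. Amer. Statist. Assoc. 77 (1982) 831--834.

\bibitem{FSH} G.~Finocchio, J.~Schmidt-Hieber, Bayesian variance estimation in
the Gaussian sequence model with partial information on the means,
arXiv:1904.04525.

\bibitem{Freedman} D.~A. Freedman, On the asymptotic behavior of Bayes estimates
in the discrete case II, Ann. Math. Statist. 36 (1965) 454--456.

\bibitem{Jermyn} I.~H. Jermyn, Invariant Bayesian estimation on manifolds, Ann.
Statist. 33 (2005) 583--605.

\bibitem{NS} J.~Neyman, E.~L. Scott, Consistent estimates based on partially
consistent observations, Econometrica 16 (1948) 1--32.

\bibitem{Robert} C.~P. Robert, Intrinsic losses, Theory and Decision 40 (1996)
191--214.

\bibitem{SWZZ} A.~Schvartzman, S.~M. Weinberg, E.~Zlatin, A.~Zuo, Approximately
strategyproof tournament rules: on large manipulating sets and
cover-consistence, arXiv:1906.03324.

\bibitem{Thorisson} H.~Thorisson, Coupling, Stationarity, and Regeneration,
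Springer, 2000.

\bibitem{WB} C.~S. Wallace, D.~M. Boulton, An invariant Bayes method for point
estimation, Classification Soc. Bull. 3 (1975) 11--34.

\bibitem{WF} C.~S. Wallace, P.~R. Freeman, Estimation and inference by compact
coding, J. Roy. Statist. Soc. Ser. B 49 (1987) 240--252.

\end{thebibliography}

\end{document}
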